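# The Exact Worst-Case Rate of One-Factor 3PRF LASSO in Gaussian Panels with Weak Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Padha & Lee [2025] follow the Three-Pass Regression Filter (3PRF) with a LASSO regression on its residuals. We determine how far their error bound for this estimator can be improved. The setting is a weakly dependent Gaussian panel with $N$ predictors and $T$ periods, one relevant factor of strength $\psi_f$, irrelevant factors of strength $\psi_g$, and a bounded number of relevant idiosyncratic terms. The target is its own proxy, $T=O(N)$, and $N^{1-\psi_f}\log N=o(T)$. We find, up to constants, the worst-case mean squared error at the best non-random penalty. Two opposing effects determine it. The LASSO stage cancels part of the contamination left by irrelevant factors. If its penalty is too small, it also fits the target's noise, which it extracts from the supervised factor. When $N\asymp T$, the best rate is minimax optimal whenever $\psi_g\le2\psi_f$, up to a factor $\sqrt{\log N}$ if $\psi_g=1$. In the same regime, every non-random penalty fails to be uniformly consistent exactly when $\psi_f+\frac12\le\psi_g\le1-2\psi_f$. Penalty weights computed from the first stage remove this failure: for $N\asymp T$ they attain the minimax rate at all factor strengths, with the same logarithmic exception.

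**Keywords:** weak factors, three-pass regression filter, LASSO, supervision, lower bounds.

**JEL Classification:** C18, C38, C53, C55

## 1 Introduction

Forecasts from large panels often combine a few estimated factors with a few individual predictors. Kneip & Sarda [2011] and Fan *et al.* [2020, 2023] study such forecasts when the factors are principal components. Padha & Lee [2025] use the supervised factors of Kelly & Pruitt [2015] instead. With one relevant factor, their model is

$$y_{t+h}=\beta_0+\beta f_t+\gamma'\varepsilon_t+\eta_{t+h},\tag{1.1}$$

$$x_t=\phi_0+\phi_ff_t+\Phi_gg_t+\varepsilon_t.\tag{1.2}$$

The vector $\gamma$ is sparse. The squared norms of the relevant loadings $\phi_f$ and the irrelevant loadings $\Phi_g$ grow like $N^{\psi_f}$ and $N^{\psi_g}$.

Their estimator, 3PRF LASSO, has two stages. Stage 1 is the 3PRF. Stage 2 is a LASSO regression of the residual target on the residual predictors. Under conditions that include $T=O(N)$ and $N^{1-\psi_f}=O(\sqrt T)$, they use a penalty of order $\sqrt{\log N}/\Xi_{NT}$ and obtain a mean squared error of order

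$$\frac{\log N}{\Xi_{NT}^2},\qquad \Xi_{NT}^{-1}=\max\Big(T^{-1/2},\,N^{-\psi_f/2},\,N^{\psi_g/2-\psi_f},\,\frac{N^{\psi_g-\psi_f}}{\sqrt T}\Big).\tag{1.3}$$

(We use the normalization of their equation A4.8.) Here $\Xi_{NT}^{-1}$ is their rate for Stage 1, so in their analysis Stage 2 inherits the first-stage error. We show that the stages interact in two further ways.

The first is that Stage 2 can *repair* Stage 1. The estimated factor is contaminated by $g_t$. The residual predictors also contain $g_t$, so the LASSO can use them to cancel the contamination. The first row of Table 3 in Padha & Lee [2025] hints at this. There Stage 2 raises the out-of-sample $R^2$ from 0.04 to 0.37, although the idiosyncratic terms make up only 22 percent of the variance of the target.

The second is that Stage 1 can *leak* into Stage 2. When the target is its own proxy, the estimated factor contains a small multiple of the target, noise included. The coefficient on this factor is not penalized. The LASSO can therefore cancel the rest of the factor and fit the noise with what remains. At the textbook penalty, this can turn a consistent 3PRF forecast into an inconsistent one.

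Repair calls for a small penalty, and stopping the leak calls for a large one. We resolve this trade-off up to constants for Gaussian panels with one relevant factor and the automatic proxy, assuming $T=O(N)$ and $N^{1-\psi_f}\log N=o(T)$. The lower bound covers every non-random penalty, including one that uses the true strengths.

The gain over (1.3) can be polynomial. For $N\asymp T$ and $(\psi_f,\psi_g)=(0.7,1)$, the bound $N^{-0.4}\log N$ becomes $N^{-0.7}\sqrt{\log N}$, and no non-random penalty does better. For $N\asymp T$ we also identify a triangle of strengths on which all such penalties fail, and a weighted penalty that succeeds there.

Several earlier results are close to ours. Giglio *et al.* [2023] study the failure of principal components and partial least squares under weak factors. Boot & Keijsers [2025] give rates for unsupervised forecasts when the factors share one strength. Neither analyzes a LASSO run after a supervised factor. Bratsberg *et al.* [2025] show that the LASSO alone can fit pervasive factors, because the required coefficients have bounded $\ell_1$ norm. Our repair argument uses the same idea. The danger of reusing a regressor built from the response is the subject of Tibshirani & Efron [2002].

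Lower bounds for the LASSO appear in Dalalyan *et al.* [2017] and Bellec [2018], and two steps of our proof adapt Bellec's "noise barrier" and "large signal bias". To our knowledge, the exact rate of the two-stage estimator, the penalty threshold created by the leak, and the resulting failure region are new.

Section 2 describes the estimator and Section 3 lists the assumptions. Section 4 states and discusses the results, and Section 5 concludes. Appendix A contains the proofs.

### 1.1 Definitions and notations

The $T\times N$ matrix $X$ has columns $\mathbf x_i$. The arrays $y,f,g,\varepsilon,\eta$ are also stacked over time, and $\varepsilon_i$ is the $i$-th column of $\varepsilon$. Let $F=(f,g)$ and $\Phi=(\phi_f,\Phi_g)$. The matrices $J_T,J_N$ subtract means, and $\iota$ is a vector of ones.

For $u,v\in\mathbb R^T$, let $\langle u,v\rangle=u'v/T$ and $\|u\|_T^2=\langle u,u\rangle$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. We write $\vee$ and $\wedge$ for maximum and minimum, and w.p.a.1 for "with probability approaching one".

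Set $A=N^{\psi_f}$, $B=N^{\psi_g}$, and

$$\tau=\sqrt{\frac{\log N}{T}},\qquad \kappa=\frac N{AT},\qquad \delta=\frac{B}{A\sqrt T},\qquad \ell=\frac{\kappa}{1+\delta},\qquad L=\delta\sqrt{\frac NB}.$$

Here $\delta$ measures the contamination, $L$ the $\ell_1$ cost of repairing it, and $\ell$ the size of the leak.

## 2 The Estimator

With the automatic proxy $Z=y$, the demeaned 3PRF factor is proportional to

$$\hat F=J_TXJ_NX'J_Ty.$$

Let $P$ be the projection on the span of $\iota$ and $\hat F$. The procedure of Padha & Lee [2025] takes the following form.

**Algorithm 1: 3PRF LASSO**

| Stage | Description |
|---|---|
| 1 | Compute the 3PRF fit $Py$. |
| 2 | Set $\hat u=(I-P)y$ and $\hat\varepsilon=(I-P)X$. Let $\hat\gamma$ minimize $\lVert\hat u-\hat\varepsilon\theta\rVert_T^2+\sum_i\lambda_i\lvert\theta_i\rvert$. |
| Output | $\hat y=Py+\hat\varepsilon\hat\gamma$. |

The original estimator has a common penalty $\lambda_i=\lambda$. We also consider the weights

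$$\lambda_i=C_1(\tau+\hat\ell\,\hat s_i),\qquad \hat\ell=\frac N{\|\hat F\|_T},\qquad \hat s_i=\frac{|\langle\mathbf x_i,\hat F\rangle|}{\|\hat F\|_T}.\tag{2.1}$$

Thus a predictor is penalized more heavily when it loads more heavily on the estimated factor. The weights do not involve $\psi_f$ or $\psi_g$. Choosing each weight to dominate the corresponding score follows Belloni *et al.* [2012].

## 3 Setup

Fix $\psi_f,\psi_g\in(0,1]$ and a constant $M\ge M_0$, where $M_0$ is a sufficiently large absolute constant. Limits are taken as $N\to\infty$, with $T=T_N$.

**Assumption 1.** *(Data generating process).* The data satisfy

$$X=\iota\phi_0'+f\phi_f'+g\Phi_g'+\varepsilon,\qquad y=m+\eta,\qquad m=\iota\beta_0+f\beta+\varepsilon\gamma.$$

There is one relevant factor and there are at most $M$ irrelevant factors. We have $1/M\le|\beta|\le M$ and $\|\gamma\|_\infty\le M$. The support $S$ of $\gamma$ has at most $M$ elements, and the rows of $\Phi_g$ indexed by $S$ are zero.

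The last restriction is also part of Assumption 1 in Padha & Lee [2025].

**Assumption 2.** *(Loadings).* The matrix $\Phi$ is non-random, with entries bounded by $M$ in absolute value, and

$$\frac AM\le\|J_N\phi_f\|^2\le\|\phi_f\|^2\le MA,\qquad \frac BM\le\|J_N\Phi_g\|^2\le\|\Phi_g\|^2\le MB,\qquad \|\Phi_g'J_N\phi_f\|\le M\sqrt A.$$

A factor may be weak because few predictors load on it, because all its loadings are small, or both. The exponent $\psi_g$ refers to the strongest irrelevant factor.

**Assumption 3.** *(Dependence).* The arrays $f,g,\varepsilon,\eta$ are independent, centered and Gaussian. For each of $f,g,\varepsilon$, the covariance matrix of all its entries has eigenvalues at least $1/M$ and absolute row sums at most $M$. Also $\mathbb Ef_t^2=1$, and $\eta\sim N(0,\sigma^2I_T)$ with $0<\sigma\le M$.

This allows serial and cross-sectional correlation. Our lower bounds use only i.i.d. arrays.

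**Assumption 4.** *(Growth).* $T\le MN$ and $\kappa\log N\to0$.

We impose no relation between $\psi_f$ and $\psi_g$, and we do not require $N^{1-\psi_f}=O(\sqrt T)$. In other respects the setting is narrower than that of Padha & Lee [2025], who allow non-Gaussian data, general proxies and several relevant factors. Their simulations use one relevant factor and the automatic proxy.

Let $\mathcal P$ be the class of laws satisfying Assumptions 1–3. Fix $p\in(0,1/4]$. The risk of an estimator $\tilde y$ of $m$ is its worst-case error quantile,

$$\mathcal R(\tilde y)=\sup_{\mathbb P\in\mathcal P}\ \inf\big\{s:\ \mathbb P(\|\tilde y-m\|_T^2>s)\le p\big\}.$$

This is a uniform version of the in-sample criterion in their Corollary 5.1. We write $\mathcal R(\lambda)$ for the risk of Algorithm 1 with a common non-random penalty $\lambda$.

## 4 Theoretical Results

Throughout this section Assumptions 1–4 hold and $N$ is sufficiently large. Positive constants $c,C,C_0$ depend only on $M,p,\psi_f,\psi_g$. Define

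$$\lambda_*=\tau\vee\ell,\qquad r(\lambda)=\frac1A+(1\wedge\lambda^2)+(1\wedge\delta^2\wedge\lambda L).\tag{4.1}$$

**Theorem 1.** *There is $C_0$ such that $\mathcal R(\lambda)\le C\,r(\lambda)$ for every $\lambda\ge C_0\lambda_*$.*

The three terms of $r(\lambda)$ come from measuring the factor, from shrinkage, and from the irrelevant factors. Stage 2 pays the smaller of $\delta^2$, the cost of leaving the contamination, and $\lambda L$, the cost of removing it.

**Theorem 2.** *(a) For every $\lambda>0$, $\mathcal R(\lambda)\ge c\,r(\lambda\vee\lambda_*)$. Consequently,*

$$\inf_{\lambda>0}\mathcal R(\lambda)\asymp r(\lambda_*).$$

*(b) There is a law in $\mathcal P$ under which, with probability at least $3/4$, $\|\hat y-m\|_T^2\ge c$ simultaneously for all $0<\lambda\le c\ell$. If $\delta\to0$, Stage 1 alone is consistent under this law.*

Part (b) describes the leak. For example, let $N=T$ and $\psi_f=\psi_g<1/2$. Then $\delta\to0$ and $\tau=o(\ell)$. Under this law the 3PRF is consistent, and adding a LASSO stage with any penalty of order $\tau$ destroys consistency.

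The next theorem gives a benchmark for all estimators. It follows from standard arguments. Bounds of this type appear in Raskutti *et al.* [2011] and Fan & Gu [2024].

**Theorem 3.** *Every estimator $\tilde y$ based on $(X,y)$ satisfies $\mathcal R(\tilde y)\ge c(\tau^2+1/A)$.*

**Theorem 4.** *Use the weights (2.1), with $C_1$ a sufficiently large constant depending only on $M$. Then*

$$\mathcal R(\hat y)\le C\big(\tau^2+\kappa+\delta^2\wedge\tau L\big).$$

*If $N\asymp T$, this matches Theorem 3 up to a constant when $\psi_g<1$, and up to a factor $\sqrt{\log N}$ when $\psi_g=1$.*

For comparable $N$ and $T$, the results extend to out-of-sample forecasts.

**Theorem 5.** *Let $N\asymp T$, and restrict $\mathcal P$ to laws with i.i.d. rows. Let $\mathcal E$ be the mean squared error, given the sample, of the fitted rule as a forecast of $\beta_0+\beta f_t+\gamma'\varepsilon_t$ at an independent new observation. Theorems 1, 2(a) and 4 hold with $\mathcal E$ in place of $\|\hat y-m\|_T^2$. The constants may also depend on the bound on $N/T$.*

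### 4.1 Discussion and Comparison with the Rate of Padha & Lee

Theorem 2 gives $\mathcal R(\lambda)\ge c(1\wedge\lambda^2)$. Hence, whenever (1.3) tends to zero, it cannot be improved over $\mathcal P$ at the penalty that Padha & Lee [2025] use. The improvement comes from changing the penalty. Under their condition $N^{1-\psi_f}=O(\sqrt T)$, we have $\ell=O(T^{-1/2})$, and a penalty of order $\tau$ is optimal.

Now let $N\asymp T$. Then

$$\delta\asymp N^{\psi_g-\psi_f-1/2},\qquad L\asymp N^{\psi_g/2-\psi_f},\qquad \ell\asymp N^{-\max(\psi_f,\ \psi_g-1/2)}.$$

Substituting in (4.1) gives Table 1.

**Table 1: Exact order of $\inf_\lambda\mathcal R(\lambda)$ when $N\asymp T$**

| Region | Factor strengths | Order |
|---|---|---|
| I | $\psi_g<1$ and $\psi_g\le\max\{2\psi_f,(1+\psi_f)/2\}$ | $N^{-\psi_f}+N^{-1}\log N$ |
| II | $\max\{2\psi_f,(1+\psi_f)/2\}<\psi_g\le\psi_f+1/2$ | $N^{2\psi_g-2\psi_f-1}\wedge N^{\psi_g/2-2\psi_f}$ |
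| III | $\psi_f+1/2<\psi_g<1$ | $1\wedge N^{(1-\psi_g)/2-\psi_f}$ |
| IV | $\psi_g=1$ | $N^{-\psi_f}\sqrt{\log N}+N^{-1}\log N$ |

The table has three implications.

First, (1.3) is of order $N^{-\min(\psi_f,\,2\psi_f-\psi_g)}\log N$. It deteriorates as soon as $\psi_g>\psi_f$ and tends to zero only if $\psi_f>\psi_g/2$. All strengths with $\psi_f\ge\psi_g/2$ lie in Regions I and IV, where the rate is minimax optimal up to at most $\sqrt{\log N}$.

Second, $\inf_\lambda\mathcal R(\lambda)$ fails to vanish exactly when

$$\psi_f+\tfrac12\le\psi_g\le1-2\psi_f.$$

This is the triangle with vertices $(0,\frac12)$, $(0,1)$ and $(\frac16,\frac23)$. Inside it, a penalty large enough to stop the leak for all loadings is too large to permit repair for all loadings.

Third, in Region III above the triangle, stronger irrelevant factors *improve* the rate. They dominate the estimated factor and dilute the leak, which permits a smaller penalty.

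**Remark 1.** The least favorable law in Theorem 2(a) depends on $\lambda$. That result therefore does not exclude a better rate from a data-driven penalty, and Theorem 4 shows that data-driven weights can give one. Theorem 2(b) does apply to data-driven common penalties whenever they fall below $c\ell$. We do not determine the minimax rate over all estimators for general $N/T\to\infty$.

## 5 Conclusion

Under Assumptions 1–4, the best worst-case rate of 3PRF LASSO with the automatic proxy and a non-random penalty is $r(\lambda_*)$. It can be polynomially faster than the earlier bound, because Stage 2 corrects errors made in Stage 1. Its limit is set partly by the noise that supervision places in the estimated factor. When $N\asymp T$, weighting the penalty by the estimated loadings gives the minimax rate up to at most $\sqrt{\log N}$. The case of several relevant factors is left open.

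## Appendix A

Section A1 contains four lemmas. Section A2 proves the upper bounds, Section A3 the lower bounds, and Section A4 the out-of-sample result.

All stochastic orders and w.p.a.1 statements are uniform over $\mathcal P$. A stochastic order "on an event" refers to the quantity multiplied by the indicator of that event. The arguments apply to every minimizer $\hat\gamma$.

Let $\nu=A^{-1/2}+\kappa$. Assumption 4 gives $\nu\to0$, $\tau^2\le\kappa\log N\to0$, and $1/A\le M\kappa$.

Put $w=J_NX'J_Ty/(AT)$ and $\hat f=J_TXw$, so that $\hat\ell=\kappa/\|\hat f\|_T$. With $\xi_f=f'J_Ty/T$ and $\xi_g=g'J_Ty/T$,

$$w=w_f+w_g+w_\varepsilon,\qquad w_f=\frac{J_N\phi_f\xi_f}A,\quad w_g=\frac{J_N\Phi_g\xi_g}A,\quad w_\varepsilon=\frac{J_N\varepsilon'J_Ty}{AT}.$$

Let $e(\theta)=(I-P)(X\theta-m)$. The error has the orthogonal decomposition

$$d:=\hat y-m=P\eta+e(\hat\gamma).$$

### A1 Supplementary Lemmas

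In Lemmas 1 and 2, the constants $c,C$ depend only on $M$.

**Lemma 1.** *Let $Q$ project on the orthogonal complement of the columns of $(\iota,F)$.*

1. *W.p.a.1, $\|\varepsilon\|\le C\sqrt N$, the eigenvalues of $F'F/T$ and $F'J_TF/T$ lie in $[c,C]$, and*
$$\max_i\|J_T\mathbf x_i\|_T\le C,\qquad \|J_Tm\|_T\le C,\qquad c\le\|J_Ty\|_T\le C,\qquad \|\eta\|_T\le2\sigma.$$
*Also $\xi_f=\beta+o_p(1)$ and $\xi_g=O_p(T^{-1/2})$.*
2. *W.p.a.1, $\|Q\varepsilon\Delta\|_T^2\ge\|\Delta\|^2/M-C\tau\|\Delta\|_1^2$ for all $\Delta$.*
3. *If $(u,v)$ is independent of $\varepsilon$, then $u'\varepsilon v=O_p(\|u\|\|v\|)$ and $\|\varepsilon v\|_T=O_p(\|v\|)$. For non-random $v$,*
$$v'\varepsilon'J_Ty/T=O_p(\|v\|_\infty+\|v\|/\sqrt T).$$

*Proof:* The covariance matrices in Assumption 3 have spectral norm at most $M$. Thus, given $(u,v)$, the variable $u'\varepsilon v$ is Gaussian with variance at most $M\|u\|^2\|v\|^2$. This gives the first two claims of Item 3. A net argument gives $\|\varepsilon\|\le C(\sqrt N+\sqrt T)$ w.p.a.1.

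Let $\Sigma=\mathbb E\varepsilon'\varepsilon/T\succeq I/M$. For fixed unit vectors $v_1,v_2$, the Hanson–Wright inequality (Vershynin [2018], Theorem 6.2.1) gives

$$\mathbb P\big(|v_1'(\varepsilon'\varepsilon/T-\Sigma)v_2|>s\big)\le2\exp\{-cT(s\wedge s^2)\}.\tag{A1.1}$$

The linear and quadratic bounds also hold for $F$. Item 1 follows from them, the bounded loadings, and a union bound over $i$.

Union bounds also show that, w.p.a.1, all entries of $\varepsilon'\varepsilon/T-\Sigma$ are at most $C\tau$ in absolute value and $\max_i\|(I-Q)\varepsilon_i\|_T\le C\tau$. This proves Item 2.

For the last claim, the part $f\beta+\eta$ of $y$ is independent of $\varepsilon$ and contributes $O_p(\|v\|/\sqrt T)$. By (A1.1), the part $\varepsilon\gamma$ contributes $v'\Sigma\gamma+O_p(\|v\|/\sqrt T)$. Finally, $|v'\Sigma\gamma|\le M\|\gamma\|_1\|v\|_\infty$. ∎

**Lemma 2.** *(Stage 1).*

1. *W.p.a.1, $c\le|\phi_f'(w-w_g)|\le C$ and $\|w_\varepsilon\|+\|\varepsilon w_\varepsilon\|_T\le C\kappa$. Each of $\|\Phi_g'(w-w_g)\|$, $|\phi_f'w_g|$, $\|\varepsilon w_f\|_T$ and $\|\varepsilon w_g\|_T$ is $O_p(A^{-1/2})$.*
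2. *$\|w_g\|=O_p(\delta/\sqrt B)$, $\|w_g\|_1=O_p(L)$, and $\|J_TXw_g\|_T=O_p(\delta+\nu)$.*
3. *W.p.a.1, $\|\hat f\|_T\ge c$ and $\max_i\hat s_i\le C$. Moreover, $\hat\ell=O_p(\ell)$.*
4. *$\|P\eta\|_T=O_p(\lambda_*)$, and w.p.a.1, $|\langle\eta,\hat\varepsilon_i\rangle|\le C\sigma(\tau+\hat\ell\hat s_i)$ for all $i$.*

*Proof:* Item 1: We have $(A\vee B)/T\le N/T=\kappa A$. Applying Lemma 1.3 to the columns of $J_N\Phi$ gives

$$\Phi'w_\varepsilon=O_p\big((1+\sqrt{\kappa A})/A\big)=O_p(A^{-1/2}).$$

The first claim follows because $\phi_f'w_f=\|J_N\phi_f\|^2\xi_f/A$. Assumption 2 bounds $\Phi_g'w_f$ and $\phi_f'w_g$. Lemma 1.3 gives $\|\varepsilon w_f\|_T=O_p(A^{-1/2})$ and $\|\varepsilon w_g\|_T=O_p(\sqrt{B/T}/A)$. Finally, $\|\varepsilon\|\le C\sqrt N$ gives $\|w_\varepsilon\|\le C\sqrt{N/T}/A\le C\kappa$ and $\|\varepsilon w_\varepsilon\|_T\le C\kappa$.

Item 2: Use $\xi_g=O_p(T^{-1/2})$, $\|w_g\|_1\le\sqrt N\|w_g\|$, $\Phi_g'w_g=O_p(\delta)$, and Item 1.

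Item 3: Let $q=\Phi'w$, so that $\hat f=J_T(Fq+\varepsilon w)$. By Item 1, $\|q\|\ge c$ w.p.a.1 and $\|\varepsilon w\|_T=O_p(\nu)$. Hence $\|\hat f\|_T\ge c\|q\|$ w.p.a.1. Also $\hat s_i\le\|J_T\mathbf x_i\|_T\le C$.

Condition on $(f,\varepsilon,\eta)$, which fixes $y$ and $w-w_g$. If $v$ is a leading unit eigenvector of $\Phi_g'J_N\Phi_g$, then

$$v'\Phi_g'w=v'\Phi_g'(w-w_g)+\|J_N\Phi_g\|^2v'\xi_g/A.$$

This is Gaussian with standard deviation at least $c\delta\|J_Ty\|_T$. Therefore $\mathbb P(\|q\|\le s\delta)\le Cs+o(1)$ for each $s>0$. It follows that $(1+\delta)/\|\hat f\|_T=O_p(1)$, that is, $\hat\ell=O_p(\ell)$.

Item 4: Write

$$\langle\eta,\hat f\rangle=\langle J_T\eta,Fq\rangle+\langle J_T\eta,\varepsilon(w_f+w_g)\rangle+\langle J_T\eta,\varepsilon w_\varepsilon\rangle.$$

The vector $\eta$ is independent of $F$ and $\varepsilon J_N\Phi$, which have a bounded number of columns. The first two terms are therefore $O_p(\sigma T^{-1/2})\|q\|$. The third is at most $C\sigma\kappa$ by Item 1. Thus

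$$|\langle\eta,\hat f\rangle|/\|\hat f\|_T\le O_p(\sigma T^{-1/2})+C\sigma\hat\ell.$$

Together with $\langle\eta,\iota\rangle=O_p(T^{-1/2})$, this bounds $\|P\eta\|_T$. Next,

$$|\langle\eta,\hat\varepsilon_i\rangle|\le|\langle\eta,J_T\mathbf x_i\rangle|+\hat s_i|\langle\eta,\hat f\rangle|/\|\hat f\|_T.$$

Conditioning on $X$ gives $\max_i|\langle\eta,J_T\mathbf x_i\rangle|\le C\sigma\tau$ w.p.a.1. Since $T^{-1/2}=o(\tau)$, the claim follows. ∎

Write $\|\theta\|_\lambda=\sum_i\lambda_i|\theta_i|$ and $\hat\nu=\|\varepsilon w\|_T=O_p(\nu)$. Define the event

$$\mathscr T=\{4|\langle\eta,\hat\varepsilon_i\rangle|\le\lambda_i\ \text{for all } i\}.$$

Items 1 and 4 of the next lemma follow the usual LASSO argument (Bühlmann & van de Geer [2011], Chapter 6). Item 2 is the repair step.

**Lemma 3.** *(Stage 2).*

1. *On $\mathscr T$, for every $\theta$,*
$$\|e(\hat\gamma)\|_T^2+\tfrac12\|\hat\gamma\|_\lambda\le\|e(\theta)\|_T^2+\tfrac32\|\theta\|_\lambda.$$
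2. *There is $\theta_g=-bw_g$, with $b=O_p(1)$, such that $\|e(\gamma+\theta_g)\|_T=O_p(\nu)$. Also $\|e(\gamma)\|_T=O_p(\delta+\nu)$.*
3. *W.p.a.1, for all $\Delta$,*
$$\|\Delta\|\le C\{\|e(\gamma+\Delta)\|_T+\hat\nu+(\hat\nu+\sqrt\tau)\|\Delta\|_1\}.$$
4. *Let $\lambda$ be non-random and let $H\ge1$ be fixed. On $\mathscr T\cap\{\lambda\le\lambda_i\le H\lambda\text{ for all }i\}$,*
$$\|e(\hat\gamma)\|_T^2=O_p(\nu^2+\lambda^2+\delta^2\wedge\lambda L).$$

*Proof:* Item 1: We have $\hat u-\hat\varepsilon\theta=(I-P)\eta-e(\theta)$. On $\mathscr T$, optimality of $\hat\gamma$ therefore gives

$$\|e(\hat\gamma)\|_T^2+\|\hat\gamma\|_\lambda\le\|e(\theta)\|_T^2+\|\theta\|_\lambda+\tfrac12\|\hat\gamma-\theta\|_\lambda.\tag{A1.2}$$

Apply the triangle inequality.

Item 2: Take $b=(\beta-\phi_f'\gamma)/\phi_f'(w-w_g)$. Since $\Phi_g'\gamma=0$,

$$J_T\{X\gamma-m+bX(w-w_g)\}=bJ_T\{g\Phi_g'(w-w_g)+\varepsilon(w-w_g)\}.$$

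The right side has $\|\cdot\|_T$-norm $O_p(\nu)$ by Lemma 2.1. Applying $I-P$ to the left side gives $e(\gamma+\theta_g)$, because $(I-P)Xw=0$. The bound on $e(\gamma)$ then follows from Lemma 2.2.

Item 3: We can write $e(\gamma+\Delta)=J_T\{X(\gamma+\Delta)-m\}-a\hat f$, where $|a|\le C(1+\|\Delta\|_1)$ by Lemmas 1.1 and 2.3. Hence $Qe(\gamma+\Delta)=Q\varepsilon\Delta-aQ\varepsilon w$. Now use Lemma 1.2.

Item 4: Take $\theta_0=0$ if $\delta^2\le\lambda L$, and $\theta_0=\theta_g$ otherwise. By Item 2 and Lemma 2.2,

$$U:=\|e(\gamma+\theta_0)\|_T^2+\tfrac32\|\theta_0\|_\lambda=O_p(\nu^2+\delta^2\wedge\lambda L).$$

With $\Delta=\hat\gamma-\gamma$, inequality (A1.2) at $\theta=\gamma+\theta_0$ gives

$$\|e(\hat\gamma)\|_T^2+\tfrac12\|\Delta_{S^c}\|_\lambda\le U+\tfrac32\|\Delta_S\|_\lambda.$$

If $\frac32\|\Delta_S\|_\lambda\le U$, we are done. Otherwise $\|\Delta_{S^c}\|_\lambda\le6\|\Delta_S\|_\lambda$, so $\|\Delta\|_1\le7H\sqrt M\|\Delta\|$. Since $\hat\nu+\sqrt\tau=o_p(1)$, Item 3 yields $\|\Delta\|\le C(\|e(\hat\gamma)\|_T+\hat\nu)$ w.p.a.1. Then

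$$\|e(\hat\gamma)\|_T^2\le3\|\Delta_S\|_\lambda\le C\lambda(\|e(\hat\gamma)\|_T+\hat\nu),$$

and so $\|e(\hat\gamma)\|_T^2\le C(\lambda^2+\hat\nu^2)$. ∎

The fitted rule has slope vector $\hat bw+\hat\gamma$, where $\hat b=\langle y-X\hat\gamma,\hat f\rangle/\|\hat f\|_T^2$. Therefore, for a scalar $a_0$,

$$d=a_0\iota+F\alpha+\varepsilon u,\qquad u=\hat bw+\hat\gamma-\gamma,\qquad \alpha=\begin{pmatrix}\alpha_f\\ \alpha_g\end{pmatrix}=\Phi'(\hat bw+\hat\gamma)-\begin{pmatrix}\beta\\0\end{pmatrix}.\tag{A1.3}$$

**Lemma 4.** *If the rows of the data are i.i.d., then w.p.a.1,*

$$\|\alpha\|+\|u\|\le C\big(\|d\|_T+\kappa|\hat b|+\tau\|\hat\gamma-\gamma\|_1\big).$$

*Proof:* We use Theorem 1 of Raskutti *et al.* [2010]. If an $n\times k$ matrix $G$ has i.i.d. $N(0,V)$ rows, then with probability at least $1-Ce^{-cn}$,

$$\frac{\|Gz\|}{\sqrt n}\ge\frac14\|V^{1/2}z\|-9\sqrt{\frac{\max_jV_{jj}\log k}{n}}\ \|z\|_1\quad\text{for all }z.$$

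Let the columns of $\Psi$ be an orthonormal basis for the span of $J_N\Phi$, and let $\Delta=\hat\gamma-\gamma$. Then $u_0:=u-\hat bw_\varepsilon=\Delta+\Psi\zeta$ for some $\zeta$ with $\|\zeta\|\le\|u_0\|+\|\Delta\|_1$.

Apply the cited theorem to the matrix $(F,\varepsilon\Psi,\varepsilon)$ and the vector $z=(\alpha',\zeta',\Delta')'$. After a rotation, demeaning leaves $T-1$ i.i.d. rows. We obtain

$$\|J_T(F\alpha+\varepsilon u_0)\|_T\ge(c-C\tau)(\|\alpha\|+\|u_0\|)-C\tau\|\Delta\|_1.$$

By Lemma 2.1, the left side is at most $\|d\|_T+C\kappa|\hat b|$, and $\|u\|\le\|u_0\|+C\kappa|\hat b|$. ∎

### A2 Proofs of Theorems 1 and 4

Write $r(\lambda)=t_1+t_2+t_3$, where

$$t_1=1/A,\qquad t_2=1\wedge\lambda^2,\qquad t_3=1\wedge\delta^2\wedge\lambda L.$$

We have $\kappa=\ell+\ell\delta\le1$ and $\delta\le L$. Thus, whenever $\lambda/\lambda_*$ is bounded away from zero,

$$\kappa^2\le2\ell^2+2\ell^2\delta^2\le2\ell^2+2\kappa(1\wedge\delta^2\wedge\ell L)\le C(t_2+\kappa t_3).\tag{A2.1}$$

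In particular, $\nu^2\le Cr(\lambda)$. For such a common penalty, Lemma 3.1 with $\theta\in\{0,\gamma,\gamma+\theta_g\}$ gives

$$\lambda\|\hat\gamma\|_1=O_p\big((1\wedge\lambda)+r(\lambda)\big)\quad\text{on }\mathscr T.\tag{A2.2}$$

**Proof of Theorem 1.** By Lemmas 2.3 and 2.4, we can choose $C_0\ge1$ so that $\mathbb P(\mathscr T)\ge1-p/2$ for all $\lambda\ge C_0\lambda_*$. On $\mathscr T$, Lemma 3.1 with $\theta=0$ gives $\|e(\hat\gamma)\|_T^2=O_p(1)$. Combining this with Lemma 3.4 and (A2.1) gives $\|e(\hat\gamma)\|_T^2=O_p(r(\lambda))$. Finally, $\|P\eta\|_T^2=O_p(\lambda_*^2)=O_p(t_2)$. ∎

**Proof of Theorem 4.** For large $C_1$, the event $\mathscr T$ holds w.p.a.1 by Lemma 2.4. Also $\|P\eta\|_T^2+\nu^2=O_p(\tau^2+\kappa)$.

If $\ell\le\tau$, then $\min_i\lambda_i\ge C_1\tau$ and $\max_i\lambda_i=O_p(\tau)$. Lemma 3.4 gives the bound.

For the other case, note that $\|\hat s\|\le\|J_TX\|/\sqrt T=O_p(\sqrt A+\sqrt B)$. By the Cauchy–Schwarz inequality,

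$$\|\theta_g\|_\lambda=O_p\Big(\tau L+\ell(\sqrt A+\sqrt B)\frac{\delta}{\sqrt B}\Big)=O_p(\tau L+\kappa),\tag{A2.3}$$

because $\delta\sqrt{A/B}\le\sqrt\kappa\le1$ and $\ell(1+\delta)=\kappa$. If $\ell>\tau$, then $\|\gamma\|_\lambda=O_p(\ell)=O_p(\kappa)$. Lemma 3.1 with $\theta\in\{\gamma,\gamma+\theta_g\}$ now gives the bound.

When $N\asymp T$, we have $\kappa\asymp1/A$ and $\tau L\asymp A^{-1}N^{(\psi_g-1)/2}\sqrt{\log N}$. This proves the last statement. ∎

### A3 Proofs of Theorems 2 and 3

In all the examples, the intercepts are zero, $\beta=1$, there is one irrelevant factor, and $f,g,\varepsilon$ have i.i.d. standard normal entries. A *sign vector of size $n$* has $\lceil n/2\rceil$ entries equal to $1$, as many equal to $-1$, and zeros elsewhere.

In the *local design*, $\phi_f$ and $\phi_g$ are sign vectors of sizes $A/4$ and $B/4$ with disjoint supports. The set $I_0$ of predictors with no loadings has at least $N/3$ elements, and we arrange that $1\in I_0$. Unless stated otherwise, $\gamma=0$ and $\sigma=1$.

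**Proof of Theorem 3.** In the local design, $m=f$. Given $(X,y)$, the entries of $f$ are independent Gaussians with variance $v=1/(\|\phi_f\|^2+2)\asymp1/A$. A Gaussian law gives the most mass to a ball when the ball is centered at its mean. Hence, for every estimator,

$$\mathbb P(\|\tilde y-m\|_T^2\le v/2)\le\mathbb P(\chi_T^2\le T/2)\to0.$$

Next, let $\gamma$ have a single nonzero entry $\tau/3$, at an unknown index $j\in I_0$. Condition on $(f,g,\varepsilon)$. By (A1.1), w.p.a.1, $1\le\|\varepsilon_j-\varepsilon_k\|_T^2\le3$ for all $j\ne k$. The candidate means are then at least $\tau/3$ apart, and their Kullback–Leibler divergences are at most $(\log N)/6$. By Fano's inequality, for some $j$ the error $\|\tilde y-m\|_T$ is at least $\tau/6$ with probability at least $1/2$. ∎

For Theorem 2 we use the first-order conditions. The final residual $\hat\eta=y-\hat y=\eta-d$ satisfies

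$$\langle\hat\eta,\iota\rangle=\langle\hat\eta,Xw\rangle=0,\qquad |\langle\hat\eta,\mathbf x_i\rangle|\le\frac\lambda2,\qquad \langle\hat\eta,\mathbf x_i\rangle=\frac\lambda2\ \text{ if }\hat\gamma_i>0.\tag{A3.1}$$

**Proof of Theorem 2(b).** Use the local design and put $z=J_TXw_\varepsilon$. By (A3.1), for every $\lambda$,

$$|\langle\hat\eta,z\rangle|=|\langle\hat\eta,X(w_f+w_g)\rangle|\le\tfrac\lambda2\|w_f+w_g\|_1,$$

and $\|w_f+w_g\|_1\le|\xi_f|+B|\xi_g|/A=O_p(1+\delta)$.

Here $y$ is independent of $\varepsilon$, so $\Phi'w_\varepsilon=O_p(\sqrt{N/T}/A)=O_p(\kappa)$. With Lemma 2.1, this gives $\|z\|_T=O_p(\kappa)$ and

$$\langle\eta,z\rangle=\frac{\eta'J_T\varepsilon J_N\varepsilon'J_Ty}{AT^2}+O_p(\kappa/\sqrt T).$$

Given $(\eta,y)$, the numerator is a sum of $N-1$ i.i.d. terms with mean $\eta'J_Ty=T(1+o_p(1))$ and variance $O_p(T^2)$. Thus $\langle\eta,z\rangle=\kappa(1+o_p(1))$.

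Consequently, on an event of probability at least $3/4$ that does not depend on $\lambda$,

$$C\kappa\|d\|_T\ge\langle d,z\rangle=\langle\eta,z\rangle-\langle\hat\eta,z\rangle\ge\frac\kappa2-C\lambda(1+\delta)=\kappa\Big(\frac12-\frac{C\lambda}{\ell}\Big).$$

This proves the lower bound for $\lambda\le\ell/(4C)$.

Since $\gamma=0$, the Stage 1 error is $P\eta+e(\gamma)$. Its norm is $O_p(\lambda_*+\delta+\nu)$, which tends to zero if $\delta\to0$. ∎

**Proof of Theorem 2(a).** Fix $c_0\le\sqrt{\psi_f}/2$ small enough that part (b) applies to $\lambda\le c_0\ell$.

*Step 1: small penalties.* Let $\lambda\le c_0\lambda_*$. If $\lambda_*=\ell$, part (b) suffices because $r\le3$. Suppose therefore that $\lambda_*=\tau$. Use the local design and let $n=\lceil N/A\rceil$.

Given $\eta$, the variables $\sqrt T\langle\eta,\varepsilon_i\rangle/\|\eta\|_T$, $i\in I_0$, are i.i.d. standard normal. Each exceeds $\sqrt{\psi_f\log N}$ with probability at least $N^{-2\psi_f/3}$. Hence, w.p.a.1, there is a set $I\subset I_0$ of size $n$ on which $\langle\eta,\varepsilon_i\rangle\ge\sqrt{\psi_f}\,\tau/2$. By (A3.1), $\langle d,\varepsilon_i\rangle\ge\sqrt{\psi_f}\,\tau/4$ for $i\in I$.

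For a fixed set of $n$ columns, $\mathbb P(\|\varepsilon_I\|>\sqrt T+\sqrt n+s)\le e^{-s^2/2}$. Since $n\log N=o(T)$, a union bound gives $\max_{|I|=n}\|\varepsilon_I\|\le2\sqrt T$ w.p.a.1. Therefore

$$4\|d\|_T^2\ge\sum_{i\in I}\langle d,\varepsilon_i\rangle^2\ge cn\tau^2\ge c\kappa\log N.$$

This suffices, because each of $1/A$, $\tau^2$ and $\tau L$ is $O(\kappa\log N)$. For the last of these, note that $\tau L\le\kappa\sqrt{\log N}$.

*Step 2: reduction to three cases.* Now let $\lambda\ge c_0\lambda_*$, so that $r(\lambda\vee\lambda_*)\le c_0^{-2}r(\lambda)$. By Lemma 2, there is $C_2$ such that $\max_i|\langle\eta,\hat\varepsilon_i\rangle|\le C_2\sigma\lambda_*$ with probability at least $0.9$, uniformly over $\mathcal P$. Set $\sigma_0=1\wedge c_0/(4C_2)$. Then $\mathbb P(\mathscr T)\ge0.9$ whenever $\sigma=\sigma_0$.

If the theorem failed, there would be a sequence of pairs $(N,\lambda)$ along which $\mathcal R(\lambda)/r(\lambda)\to0$. Along a subsequence, one of the following would hold:

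$$\text{(i) } t_2+t_3=O(t_1),\qquad \text{(ii) } t_1+t_3=O(t_2),\qquad \text{(iii) } t_1+t_2=o(t_3).$$

Theorem 3 rules out (i). Steps 3 and 4 rule out (ii) and (iii).

*Step 3: shrinkage.* Suppose that (ii) holds. Use the local design with $\sigma=\sigma_0$ and $\gamma=(1,0,\dots,0)'$. Since $r(\lambda)=O(t_2)=O(\lambda)$, equation (A2.2) gives $\|\hat\gamma\|_1=O_p(1)$ on $\mathscr T$. Lemma 3.3 then gives

$$|\hat\gamma_1-1|\le C\|d\|_T+o_p(1).$$

If $\hat\gamma_1\le0$, this forces $\|d\|_T\ge c-o_p(1)$. If $\hat\gamma_1>0$, then by (A3.1),

$$\langle d,\varepsilon_1\rangle=-\lambda/2+O_p(T^{-1/2})=-\lambda\{1/2+o_p(1)\}.$$

Hence $\|d\|_T^2\ge ct_2$ with probability at least $0.9-o(1)$, which rules out (ii).

*Step 4: the cost of repair.* Suppose that (iii) holds. Then $\lambda\to0$, $L/\lambda\to\infty$ and $\delta/\tau\to\infty$. The last limit implies $B\ge A$. We also have

$$\nu^2=o(t_3),\qquad (\tau L)^2=o(t_3),\qquad L/\lambda=o(N).\tag{A3.2}$$

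The first relation follows from (A2.1). The second holds because $\tau L\to0$, $\tau L\le\lambda L/c_0$, and $(\tau L/\delta)^2=N\log N/(BT)\le\kappa\log N$. The third holds because $L/\tau\le N/A$.

We build an irrelevant factor with many small loadings and a few larger ones. The LASSO will prefer the larger ones, which are too few to average out the idiosyncratic noise.

Let $K$ be an absolute constant, chosen below. Let $v_1,v_2,v_3$ be sign vectors with disjoint supports and sizes $N/4$, $N/4$ and $L/(K\lambda)$. Take $\gamma=0$, $\sigma=\sigma_0$, and

$$\phi_f=\sqrt{A/N}\,v_1,\qquad \phi_g=\phi_D+\phi_H,\qquad \phi_D=\sqrt{B/N}\,v_2,\qquad \phi_H=K\sqrt{B/N}\,v_3.$$

Since $B/N=\delta^2/L^2$,

$$\frac{K\delta^2}{\lambda L}\le\|\phi_H\|^2\le\frac{2K\delta^2}{\lambda L}=o(B).\tag{A3.3}$$

This law belongs to $\mathcal P$ if $M_0\ge K\vee4$.

Let $\chi=\sqrt T\xi_g$, which converges in law to $N(0,1+\sigma_0^2)$. Since $y$ is independent of $\varepsilon$, Lemma 1.3 gives

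$$\phi_f'w=\tfrac14+o_p(1),\qquad \phi_g'w=\delta\{\chi/4+o_p(1)\},\qquad \phi_D'w=\delta\{\chi/4+o_p(1)\}.$$

We work on $\mathscr T\cap\{0.1\le|\chi|\le4\}$, which has probability at least $0.8$ for large $N$, and discard events of vanishing probability.

We first bound $\|\hat\gamma\|_1$. Put $b=1/\phi_f'w$ and $\theta=-b(\phi_g'w)\phi_H/\|\phi_H\|^2$. Then $|b\phi_g'w|\le5\delta$, so

$$\|\theta\|_1\le5L/K,\qquad \|\theta\|^2\le25\lambda L/K,\qquad X(bw+\theta)-m=b\varepsilon w+\varepsilon\theta.$$

Because $\theta$ is a multiple of a fixed vector, $\|\varepsilon\theta\|_T^2\le2\|\theta\|^2$. Thus $\|e(\theta)\|_T^2\le100\lambda L/K+O_p(\nu^2)$. Lemma 3.1 and (A3.2) give $\|\hat\gamma\|_1\le220L/K$. Choose $K$ so that $220/K\le1/100$. Then

$$\|\hat\gamma\|_1\le\frac L{100},\qquad |\phi_D'\hat\gamma|\le\frac\delta{100},\qquad |\phi_f'\hat\gamma|\le L\sqrt{A/N}\le\sqrt\kappa\to0.\tag{A3.4}$$

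Now use the representation (A1.3). Since $\alpha_f=\hat b\phi_f'w+\phi_f'\hat\gamma-1$, we have $|\hat b|\le C(1+|\alpha_f|)$. Moreover, either $|\alpha_f|>1/4$ or $\hat b\ge2$. In the latter case, $|\phi_D'w|\ge\delta/50$ and (A3.4) give

$$|\alpha_g|+\|\phi_H\|\|u\|\ge|\alpha_g-\phi_H'u|=|\hat b\phi_D'w+\phi_D'\hat\gamma|\ge\delta/50.$$

In both cases, by (A3.3),

$$\|\alpha\|+\|u\|\ge c\Big(1\wedge\frac\delta{1+\|\phi_H\|}\Big)\ge c\sqrt{t_3}.$$

On the other hand, apply Lemma 4 and absorb the term $C\kappa|\alpha_f|$ into its left side. By (A3.4) and (A3.2),

$$\|\alpha\|+\|u\|\le C(\|d\|_T+\kappa+\tau L)=C\|d\|_T+o(\sqrt{t_3}).$$

Hence $\|d\|_T^2\ge ct_3$ with probability at least $0.8-o(1)$. This rules out (iii) and proves the lower bound.

Finally, $r$ is nondecreasing and $r(C_0\lambda_*)\le C_0^2r(\lambda_*)$. Together with Theorem 1, this gives $\inf_\lambda\mathcal R(\lambda)\asymp r(\lambda_*)$. ∎

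### A4 Proof of Theorem 5

With i.i.d. rows, (A1.3) and Assumption 3 give

$$\mathcal E\asymp a_0^2+\|\alpha\|^2+\|u\|^2.$$

Since $N\asymp T$, we have $\|F\|+\|\varepsilon\|\le C\sqrt T$ w.p.a.1. Therefore $\|d\|_T^2\le C\mathcal E$. All the examples in Section A3 have i.i.d. rows, so the lower bounds carry over.

For the upper bounds, the same norm bound gives $|a_0|\le\|d\|_T+C(\|\alpha\|+\|u\|)$. The formula for $\hat b$ gives

$$\kappa|\hat b|\le\hat\ell\Big(\|J_Ty\|_T+\sum_i\hat s_i|\hat\gamma_i|\Big).$$

For the penalties of Theorems 1 and 4, $\max_i(\tau+\hat\ell\hat s_i)/\lambda_i=O_p(1)$. Lemma 4 therefore yields

$$\sqrt{\mathcal E}=O_p\big(\|d\|_T+\lambda_*+\|\hat\gamma\|_\lambda\big).$$

For the common penalty, (A2.2) bounds $\|\hat\gamma\|_\lambda$ by $O_p(\sqrt{r(\lambda)})$ on $\mathscr T$. For the weights (2.1), Lemma 3.1 and (A2.3) bound it by $O_p(\lambda_*+\kappa+\delta^2\wedge\tau L)$. In each case, on $\mathscr T$, all three terms on the right are at most of the order of the square root of the stated rate. ∎
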